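\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[A Sharp Limit on Damping by Linear Quadratic Regulation]{A Sharp Limit on the Damping of Conservative Systems by Linear Quadratic Regulation with Modal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the decay rate that a Linear Quadratic Regulator (LQR) can give to an undamped system with simple frequencies when each mode is weighted separately. With one actuator and weights on the modal energies, the rate is at most $|1/g-1/g'|^{-1}$ for any two adjacent gaps $g,g'$ between the frequencies, whatever the weights, the actuator and the number of modes. The constant is sharp. If there are at least two frequencies, such regulators reach arbitrarily fast decay if and only if the frequencies form a doubly infinite arithmetic progression. For the hinged beam the bound is $6\pi^2$. With $m$ actuators and a general $2\times2$ weight on each mode, subject to a summability condition, the best stability margin of the beam is of order $m^2$.
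\end{abstract}

\maketitle

\section{Introduction}
We ask how fast an undamped flexible structure can be brought to rest by a Linear Quadratic Regulator (LQR) whose Lagrangian weights each mode separately. One might expect heavier weights to buy any decay rate. We show that the open loop frequencies alone impose a limit. For one actuator and weights on the modal energies we find a sharp inequality involving only three consecutive frequencies, and we determine all the systems that escape the limit. The closed loop eigenvalues correspond to the critical points of a map of the upper half plane into itself, and we locate them by applying the method of moving planes to Liouville's equation. A second argument covers several actuators and more general modal weights. Throughout, the frequencies are simple and have no finite accumulation point, and the weights satisfy the summability condition (\ref{sum}) below.

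The LQR theory of partial differential equations is developed in the books of Lions \cite{Li71}, Curtain and Zwart \cite{CZ95} and Lasiecka and Triggiani \cite{LT00}. Exactly controllable conservative systems such as the beam can be given any decay rate by suitable feedbacks, see Komornik \cite{Ko97}. For recent constructions see Hayat and Loko \cite{HL26} and Gagnon et al.\ \cite{GHMXZ}. So the limits found here are due to the Lagrangian and not to a lack of controllability. Limits on collocated feedback in terms of transmission zeros have been studied by Williams and Antsaklis \cite{WA89} and Piron et al.\ \cite{PPDC}.

The closest work that we know is that of Est\'evez and Yakubovich \cite{EY13}, who estimated the LQR decay rate $\gamma$ of a finite dimensional conservative system with frequencies $\omega_1<\dots<\omega_N$. For one actuator they proved that $\gamma\le2\sqrt2\,(\omega_N-\omega_1)$. For $m<N$ actuators of sufficiently high gain they proved that $\gamma<\sqrt3\,(\omega_N-\omega_1)$. These bounds grow with the width of the spectrum, so they say nothing about a partial differential equation. Special cases of our results are the sharp bound $\gamma\le\omega_2-\omega_1$ for one actuator, and $\gamma<\omega_k-\omega_1$ whenever $Cm<k\le N$ for $m$ actuators of any gain, where $C$ is an absolute constant.

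Our question comes from Krener \cite{Kr21b}, who proposed modal weights for the boundary control of the beam equation after treating the wave equation in \cite{Kr21a}. He replaced the LQR by one two dimensional LQR for each mode, which suggests that every mode can be damped at will. This reduction omits the coupling of the modes through their common actuator. We show that no choice of his weights pushes the decay rate of the beam past an absolute constant. We also show that his two dimensional problems do predict the high closed loop eigenvalues if the predicted damping is small compared with the gaps between frequencies. For a range of heavier power law weights we find the formula that takes their place.

\section{Boundary Control of the Beam Equation with Modal Weights}
The undamped beam of \cite{Kr21b} is
\begin{gather*}
\frac{\partial^2f}{\partial t^2}=-\frac{\partial^4f}{\partial x^4},\qquad f(0,t)=f(1,t)=0,\\
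\frac{\partial^2f}{\partial x^2}(0,t)=0,\qquad \frac{\partial^2f}{\partial x^2}(1,t)=u(t).
\end{gather*}
Writing $f(x,t)=\sum_{n\ge1}f_n(t)\sqrt2\sin n\pi x$ and integrating by parts gives
\begin{equation}\label{osc}
\ddot f_n+\omega_n^2f_n=b_n^*u
\end{equation}
with $\omega_n=n^2\pi^2$ and $b_n=(-1)^n\sqrt2\,n\pi$. More generally we allow any $0<\omega_1<\omega_2<\cdots$ with no finite accumulation point, a control $u(t)\in\mathbb C^m$ and any nonzero $b_n\in\mathbb C^m$. The \emph{frequencies} of (\ref{osc}) are the numbers $\pm\omega_n$. The criterion is
\begin{equation}\label{block}
\int_0^\infty\Big(\sum_n\begin{bmatrix}f_n\\ \dot f_n\end{bmatrix}^*Q^n\begin{bmatrix}f_n\\ \dot f_n\end{bmatrix}+|u|^2\Big)\,dt
\end{equation}
where each $Q^n$ is a nonzero, real symmetric, nonnegative definite $2\times2$ matrix. We call these \emph{block weights}. The kernel $\sum Q^{n,n}\sin n\pi x_1\sin n\pi x_2$ and the control weight $R$ of \cite{Kr21b} correspond to $Q^n=Q^{n,n}/2R$.

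If $Q^n=2q_n\,\mathrm{diag}(\omega_n^2,1)$ then the variables $\dot f_n\pm i\omega_nf_n$ turn this into a special case of the problem
\begin{equation}\label{energy}
\dot z_n=i\omega_nz_n+b_n^*u,\qquad \text{minimize}\quad\int_0^\infty\Big(\sum_nq_n|z_n|^2+|u|^2\Big)\,dt .
\end{equation}
In (\ref{energy}) the index runs over any set of consecutive integers, the frequencies $\omega_n$ are real and strictly increasing with no finite accumulation point, $b_n\ne0$ and $q_n>0$. We call these \emph{energy weights}. In both problems a positive definite control weight can be absorbed into the $b_n$. We have excluded zero weights and zero $b_n$ because they leave a mode undamped.

For the two problems define respectively
\begin{equation}\label{Phi}
\Phi(w)=I+\sum_n\frac{Q^n_{1,1}+w^2Q^n_{2,2}}{(w^2-\omega_n^2)^2}\,b_nb_n^*,\qquad
\Phi(w)=I+\sum_n\frac{q_n}{(w-\omega_n)^2}\,b_nb_n^*.
\end{equation}
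We always assume that the relevant series converges, that is,
\begin{equation}\label{sum}
\sum_n\frac{(Q^n_{1,1}+Q^n_{2,2})|b_n|^2}{\omega_n^4}<\infty,\qquad\text{respectively}\qquad\sum_n\frac{q_n|b_n|^2}{1+\omega_n^2}<\infty .
\end{equation}
The weights of \cite{Kr21b} satisfy this and so does the total energy of the beam.

For energy weights and $m=1$ the assumption loses nothing. Testing (\ref{energy}) against $\phi\in C_c^\infty(0,\infty)$ gives
\[
\frac{q_n|b_n|^2}{1+\omega_n^2}\Big|\int\phi u\,dt\Big|^2\le C_\phi\int q_n|z_n|^2dt .
\]
So if the series diverges then finite cost forces $u=0$, and then $z=0$.

We call $\mu=iw$ a \emph{closed loop eigenvalue} if $\im w>0$ and $\det\Phi(w)=0$. The \emph{stability margin} is
\[
\gamma=\inf\{\im w:\ \im w>0,\ \det\Phi(w)=0\}.
\]
In finite dimensions these are the usual notions, by the return difference identity \cite{Ka64}, \cite{EY13}. In infinite dimensions we justify them by completing the square. A solution of the modal equations is \emph{optimal} if its cost is finite and is least among the solutions with the same initial state. By strict convexity there is at most one for each initial state.

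\begin{lemma}\label{eig}
If $\mu$ is a closed loop eigenvalue then there is a nonzero optimal trajectory whose state and control are constant multiples of $e^{\mu t}$. For {\rm(\ref{osc})} with $\omega_n=n^2\pi^2$, $n=1,2,\dots$, the converse also holds.
\end{lemma}

\begin{proof}
Let $\mu=iw$ with $\im w>0$ and let $u_0\neq0$. Put $u=e^{\mu t}u_0$ and
\[
f_n=\frac{b_n^*u_0}{\omega_n^2-w^2}\,e^{\mu t},\qquad\text{respectively}\qquad z_n=\frac{b_n^*u_0}{i(w-\omega_n)}\,e^{\mu t}.
\]
This trajectory has finite cost by (\ref{sum}). Any competitor differs from it by a trajectory of finite cost that starts at zero. Let $v$ be the control of this difference. The cost is a Hermitian form. Its cross term involves only the Laplace transform of the difference at $s=-\bar\mu=i\bar w$, and the modal equations express this transform through $\hat v(s)$. The terms in $Q^n_{1,2}$ cancel because $s+\bar\mu=0$, and the cross term is
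\[
2\re\, u_0^*\Phi(\bar w)\hat v(s)=2\re\,(\Phi(w)u_0)^*\hat v(s).
\]
If $\Phi(w)u_0=0$ this vanishes, so the trajectory is optimal. Its state is not zero, since otherwise $\Phi(w)u_0=u_0$.

Conversely, every nonzero exponential trajectory of finite cost has the form above. Let $\chi$ be the infinite convolution of the uniform probability densities on $[0,2\pi/\omega_n]$. Since $\sum1/\omega_n<\infty$, it is smooth with compact support. Its Laplace transform vanishes at each $\pm i\omega_n$ and nowhere off the imaginary axis. The control $v=\chi v_0$ takes every mode from rest to rest, and integration by parts gives $f_n,\dot f_n=O(|b_n|/\omega_n^2)$. So it has finite cost for every $v_0\in\mathbb C^m$, and optimality forces $\Phi(w)u_0=0$.
\end{proof}

Thus an upper bound on $\gamma$ limits the decay rate of the optimal trajectories in every norm in which these states lie. For the boundary controlled beam $f_n=O(n^{-3})$, so they have finite energy. Their real and imaginary parts are real optimal trajectories.

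The $n^{th}$ two dimensional LQR of \cite{Kr21b} amounts to keeping only the $n^{th}$ term of the first series in (\ref{Phi}). It is obtained there by substituting a modally diagonal kernel into the Riccati PDE. But the quadratic term of that PDE is the product of the gains at $x_1$ and at $x_2$. Once two modes $k\ne n$ are weighted, this product contains $\sin k\pi x_1\sin n\pi x_2$ and no other term cancels it. So we must work with the whole series.

\section{A Sharp Limit for One Actuator}
We take $m=1$ and energy weights, and we put $d_n^2=q_n|b_n|^2$, so that
\begin{equation}\label{Phi1}
\Phi(w)=1+\sum_n\frac{d_n^2}{(w-\omega_n)^2}.
\end{equation}
Changing the weights or the actuator changes only the $d_n$. The unevenness of the frequencies at $\omega_n$ is measured by
\[
\kappa_n=\frac1{\omega_{n+1}-\omega_n}-\frac1{\omega_n-\omega_{n-1}}.
\]
If $\omega_n$ is the lowest frequency we set $\omega_{n-1}=-\infty$, and if it is the highest we set $\omega_{n+1}=+\infty$.

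\begin{theorem}\label{main}
Consider {\rm(\ref{energy})} with $m=1$ and suppose that $\kappa_n\ne0$. For every choice of weights there is a closed loop eigenvalue $iw$ with
\begin{equation}\label{disk}
\Big|w-\omega_n-\frac1{\kappa_n}\Big|\le\frac1{|\kappa_n|}.
\end{equation}
In particular
\begin{equation}\label{limit}
\gamma\le\Big|\frac1{\omega_{n+1}-\omega_n}-\frac1{\omega_n-\omega_{n-1}}\Big|^{-1}.
\end{equation}
For a finite system with $M-1$ frequencies, equality in {\rm(\ref{limit})} is possible only if they are a translate of the numbers $\gamma\cot(j\pi/M)$, $j=1,\dots,M-1$. For these frequencies equality is attained, for suitable weights and $n$, whenever $M$ is a multiple of $4$.
\end{theorem}

For a finite system $\Phi=F'$ where
\[
F(w)=w+\sum_n\frac{d_n^2}{\omega_n-w}.
\]
This is a real rational function that maps the upper half plane into itself. Such a function has no critical points on $\mathbb R\cup\{\infty\}$. If its degree is $M$ then it has $M-1$ critical points in the upper half plane, counted with multiplicity.

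The study of these critical points by Liouville's equation and the maximum principle is classical, see Heins \cite{He62} and the survey of Kraus and Roth \cite{KR13}. We combine it with the reflection argument of Alexandrov and Serrin, as used by Gidas, Ni and Nirenberg \cite{GNN79}, and with Sturm comparison.

\begin{lemma}\label{reflect}
Let $G$ be a real rational function that maps the upper half plane into itself. Suppose that its poles in $[-\ell,\ell]$ are exactly $-\ell$, $0$ and $\ell$, where $\ell>0$. Then either $G$ has critical points in both open quadrants of the upper half plane, or all its critical points are on the imaginary axis.
\end{lemma}

\begin{proof}
For $\xi=x+iy$ with $y>0$ let
\[
U(\xi)=\log\frac{\im G(\xi)}{y\,|G'(\xi)|}.
\]
Away from the critical points $\log|G'|$ is harmonic and $\Delta\log\im G=-|G'|^2/(\im G)^2$. Hence
\begin{equation}\label{liou}
\Delta U=\frac{1-e^{-2U}}{y^2}.
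\end{equation}
At a zero $\xi_0$ of $G'$ of order $k$, the function $U+k\log|\xi-\xi_0|$ is continuous. Near a real point where $G$ is finite we have $G'>0$ and
\begin{align*}
y^{-1}\im G(x+iy)&=G'(x)-\tfrac16y^2G'''(x)+O(y^4),\\
\log|G'(x+iy)|&=\log G'(x)-\tfrac12y^2(\log G')''(x)+O(y^4).
\end{align*}
Therefore
\begin{equation}\label{schw}
U(x+iy)=\frac{y^2}3S(x)+O(y^4),\qquad S=\frac{G'''}{G'}-\frac32\Big(\frac{G''}{G'}\Big)^2 .
\end{equation}
The definition of $U$ is invariant under M\"obius automorphisms of the half plane, both in the domain and in the range. So $U$ tends to $0$ at every point of $\mathbb R\cup\{\infty\}$, including the poles.

Suppose that there is no critical point in the quadrant $x>0$, $y>0$. The other case follows by considering $-G(-\xi)$. On this quadrant put
\[
W(\xi)=U(-\bar\xi)-U(\xi).
\]
Then $W$ extends continuously, with values in $(-\infty,+\infty]$, to the closure of the quadrant in the Riemann sphere, and it vanishes on the boundary. This is true also at critical points on the imaginary axis, where the two logarithmic singularities cancel. At a negative minimum of $W$ both terms would be smooth, and (\ref{liou}) would give
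\[
\Delta W=\frac{e^{-2U(\xi)}-e^{-2U(-\bar\xi)}}{y^2}<0,
\]
which is impossible. So $W\ge0$, and (\ref{schw}) gives $S(-x)\ge S(x)$ for $0<x<\ell$.

Now we use the poles. The functions $\psi_\pm(x)=G'(\pm x)^{-1/2}$ are positive on $(0,\ell)$ and satisfy $\psi_\pm''+\frac12S(\pm x)\psi_\pm=0$. Because the poles are simple, both functions extend smoothly to $[0,\ell]$ and vanish at its ends. Hence
\[
\int_0^\ell\big(S(-x)-S(x)\big)\psi_+\psi_-\,dx=2\Big[\psi_+'\psi_--\psi_-'\psi_+\Big]_0^\ell=0 .
\]
The integrand is nonnegative, so the real rational function $S$ is even. The finite poles of $S$ are exactly the critical points of $G$. So these are symmetric about the imaginary axis, and there are none in the other quadrant either.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
First let the system be finite. Put
\[
w(\xi)=\omega_n+\frac{\xi}{1+\kappa_n\xi/2},\qquad \frac2\ell=\frac1{\omega_{n+1}-\omega_n}+\frac1{\omega_n-\omega_{n-1}}.
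\]
This automorphism of the upper half plane maps $(-\ell,0)$ onto $(\omega_{n-1},\omega_n)$ and $(0,\ell)$ onto $(\omega_n,\omega_{n+1})$. It maps the imaginary axis to the boundary of the disk (\ref{disk}). Since $\infty$ is also a pole of $F$, Lemma \ref{reflect} applies to $G(\xi)=F(w(\xi))$ even when one neighbor of $\omega_n$ is infinite. So either $F'$ has a zero in the interior of the disk or all its zeros are on the boundary. Since $F'$ has zeros in the upper half plane, (\ref{disk}) follows.

For an infinite system apply this to partial sums $\Phi_k$ of (\ref{Phi1}) over increasing blocks of consecutive indices. Let $p(w)$ be the product of $(w-\omega_j)^2$ over the frequencies in the closed disk. Then $p\Phi_k\to p\Phi$ uniformly on the disk, so $p\Phi$ has a zero in its closed upper half. This zero is not real because $p\Phi$ is positive on the real diameter.

Suppose that the system is finite and $\gamma=1/|\kappa_n|$. Then there is no critical point inside the disk, so all of them are on its boundary. Those in the upper half plane have imaginary part at least $\gamma$, so all $M-1$ of them are at the top point $w_0=x_0+i\gamma$. As $F$ has degree $M$ and $F(\infty)=\infty$,
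\[
\frac{F(w)-F(w_0)}{F(w)-\overline{F(w_0)}}=\Big(\frac{w-w_0}{w-\bar w_0}\Big)^M .
\]
The frequencies are the finite points at which this equals $1$, namely $x_0+\gamma\cot(j\pi/M)$.

Finally, given $\gamma>0$ and $M\ge3$, define $F$ by $F(\gamma\cot t)=M\gamma\cot Mt$. It is a M\"obius function of $\big((w+i\gamma)/(w-i\gamma)\big)^M$, so its only critical points are $\pm i\gamma$. With $t_j=j\pi/M$ its partial fraction expansion is
\[
F(w)=w+\sum_{j=1}^{M-1}\frac{\gamma^2/\sin^2t_j}{\gamma\cot t_j-w}.
\]
So the choice $d_j=\gamma/\sin t_j$ gives the margin $\gamma$. The reciprocals of the gaps are $\sin t_j\sin t_{j+1}/(\gamma\sin t_1)$ for $j=0,\dots,M-1$. The two that are adjacent to $\gamma\cot t_j$ differ by $|\sin2t_j|/\gamma$, which is $1/\gamma$ when $j=M/4$.
\end{proof}

The smallest extremal example has the frequencies $-1,0,1$ and $\gamma=1$,
\[
1+\frac2{(w+1)^2}+\frac1{w^2}+\frac2{(w-1)^2}=\frac{(w^2+1)^3}{w^2(w^2-1)^2}.
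\]

Which systems escape the limit? Up to a shift and a scaling of the frequencies there is only one.

\begin{theorem}\label{rigid}
For the system {\rm(\ref{energy})} with $m=1$ and at least two frequencies, the following are equivalent.
\begin{enumerate}
\item[(a)] The margin can be made arbitrarily large by a choice of energy weights.
\item[(b)] For every $\lambda>0$ there are energy weights such that each initial state with $\sum q_n|z_n|^2<\infty$ has an optimal trajectory, and along it $\sum q_n|z_n(t)|^2=O(e^{-2\lambda t})$.
\item[(c)] The frequencies are $\omega_n=\omega_0+ng$, $n\in\mathbb Z$, for some $g>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{eig} shows that (b) implies (a). If (a) holds then every $\kappa_n$ vanishes by Theorem \ref{main}. So there is no lowest or highest frequency and all the gaps are equal, which is (c).

Assume (c). After multiplying the state and the control by $e^{-i\omega_0t}$ we may take $\omega_0=0$. Choose $q_n=d^2/|b_n|^2$ and let $T=2\pi/g$. Define $X(t,\cdot)\in L^2(0,T)$ by
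\[
\int_0^Te^{-ings}X(t,s)\,ds=e^{-ingt}z_n(t)/\bar b_n .
\]
Then $\sum q_n|z_n|^2=d^2T\int_0^T|X|^2ds$. Put $X_0=X(0,\cdot)$ and $X_{k+1}(s)=X_k(s)+u(s+kT)$. The dynamics say that $X(t,s)=X_0(s)$ for $t<s$ and $X(t,s)=X_{k+1}(s)$ for $s+kT<t<s+(k+1)T$. So the cost is
\[
\int_0^T\Big(d^2Ts|X_0|^2+\sum_{k\ge0}\big(|X_{k+1}-X_k|^2+d^2T^2|X_{k+1}|^2\big)\Big)ds .
\]
Let $\rho\in(0,1)$ solve $(1-\rho)^2=\rho\,d^2T^2$. The $k^{th}$ summand equals
\[
\rho^{-1}|X_{k+1}-\rho X_k|^2+(1-\rho)\big(|X_k|^2-|X_{k+1}|^2\big).
\]
The last terms telescope, so the optimal trajectory is $X_k=\rho^kX_0$. It decays at the rate
\begin{equation}\label{string}
\frac1T\log\frac1\rho=\frac g\pi\arcsinh\frac{\pi d}g ,
\end{equation}
which tends to infinity with $d$.
\end{proof}

A uniform string that is fixed at one end and driven by a force at the other has the frequencies $(n+\frac12)\pi$, $n\in\mathbb Z$, so it satisfies (c). If instead the displacement of the end is controlled then the frequencies are $\pm\pi,\pm2\pi,\dots$. The one missing frequency is enough to give $\gamma\le2\pi$.

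\begin{corollary}\label{beam}
For the beam with any one actuator and any energy weights, $\gamma\le6\pi^2$. For any system {\rm(\ref{osc})} with one actuator, at least two modes and weights on the displacements only, that is, $Q^n_{2,2}=0$,
\[
\gamma\le\frac{\omega_2^2-\omega_1^2}{2\omega_2}.
\]
For the beam this second bound is $15\pi^2/8$.
\end{corollary}

\begin{proof}
For the first claim apply (\ref{limit}) to the frequencies $-\pi^2,\pi^2,4\pi^2$. If $Q^n_{2,2}=0$ then $\Phi$ has the form (\ref{Phi1}) as a function of $w^2$, with poles at the points $\omega_n^2$. By (\ref{disk}) at the lowest pole there is a zero with $\im w>0$ and $|w^2-\omega_2^2|\le\omega_2^2-\omega_1^2$. The product of two sides of a triangle is at least twice its area, so $|w-\omega_2||w+\omega_2|\ge2\omega_2\im w$.
\end{proof}

By contrast, the margin of a single oscillator tends to infinity with its displacement weight, because its closed loop eigenvalues satisfy $w^2=\omega_1^2\pm i|b_1|(Q^1_{1,1})^{1/2}$.

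There is also a simple bound in the other direction. For (\ref{Phi1}),
\begin{equation}\label{lower}
\text{if every gap is at least $g$ and every $d_n=g$, then }\gamma\ge g/4 .
\end{equation}
To see this let $w=x+iy$ with $0<y\le g/4$. If $|x-\omega_n|\ge y$ for all $n$ then $\re\Phi(w)\ge1$, as observed in \cite{EY13}. Otherwise one term of the series has modulus more than $8$, while the moduli of the others sum to at most $2\sum_{k\ge1}(k-\frac14)^{-2}<7$. In both cases $\Phi(w)\ne0$. So the best margin of the boundary controlled beam with energy weights lies between $\pi^2/2$ and $6\pi^2$.

\section{Several Actuators and Block Weights}
Can the limit be removed by using general block weights or more actuators? The reflection argument no longer applies, but a large margin still forces the frequencies to be spread evenly. Let $N(I)$ denote the number of frequencies in an interval $I$.

\begin{theorem}\label{multi}
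There is an absolute constant $C_0$ with the following property. Consider {\rm(\ref{osc})} with block weights or {\rm(\ref{energy})} with energy weights, and with $m$ actuators. Let $J$ be an open interval of finite length $\lambda\le\gamma$. Then every interval $I$ contained in the concentric closed interval of length $3\lambda$ satisfies
\[
N(I)\le C_0\Big(m+\frac{|I|}{\lambda}N(J)\Big).
\]
\end{theorem}

\begin{proof}
We write $C$ for absolute constants. Each series in (\ref{Phi}) has the form $I+\sum\varphi_nb_nb_n^*$ with scalar $\varphi_n$. By the Cauchy--Binet formula its determinant is
\[
\sum_{|E|\le m}\det\big(b_k^*b_n\big)_{k,n\in E}\prod_{n\in E}\varphi_n ,
\]
where $E$ runs over sets of indices. The Gram determinants lie between $0$ and $\prod_{n\in E}|b_n|^2$. Make a real affine change of $w=x+iy$ so that $J=(-\frac12,\frac12)$, and let $\tau$ be the image of the origin. Expanding the numerators gives
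\begin{equation}\label{D}
D(w):=\det\Phi(w)=\sum_jc_j(w-\tau)^{2k_j}\prod_{\omega\in S_j}(w-\omega)^{-2},
\end{equation}
where $c_j\ge0$, $0\le k_j\le m$ and $S_j$ is a set of at most $2m$ frequencies. By (\ref{sum}) the series converges absolutely and locally uniformly away from the frequencies. It does so near a frequency $\omega$ after multiplication by $(w-\omega)^2$. Every term is nonnegative on the real axis. Hence $D\ge1$ there and $D$ has a pole of order exactly two at each frequency. Since $\lambda\le\gamma$, it has no zeros in the strip $|y|<1$.

Let $v=\log|D|$, let $V$ be the logarithm of the sum of the moduli of the terms in (\ref{D}), and let $U=V-v\ge0$. The function $U$ is continuous in the strip, even in $y$ and zero on the real axis. Off the axis $V$ is subharmonic and $v$ is harmonic. On the axis the submean inequality for $U$ is trivial. So $U$ is subharmonic in the whole strip.

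If $\im w_1=y_1>0$ and $|w-w_1|\le3y_1$ then $|w-t|\le4|w_1-t|$ for all real $t$. Comparing (\ref{D}) term by term gives
\begin{equation}\label{Vlow}
V(w)\ge V(w_1)-Cm-2m\log\Big(1+\frac{3y_1}{|w-\tau|}\Big).
\end{equation}
The last logarithm has mean at most $C$ over any segment or circle whose length is comparable to $y_1$. In the same way
\begin{equation}\label{Vosc}
|V(w)-V(w_1)|\le Cm\qquad\text{if }|w-w_1|\le y_1/2 .
\end{equation}
Put $L=m+N(J)$.

We first bound $U$ at the point $w_0=i/8$. The function
\[
h(w)=v(w)+2\sum_{\omega\in J}\log|w-\omega|,
\]
where the sum is over frequencies, is harmonic for $|w|<1/2$. Let $|w|\le1/4$. Then $|w-\omega|\le1$ and $|w_0-\omega|\le1$ for $\omega\in J$. Also $|w_0-\omega|\le3|w-\omega|$ for $\omega\notin J$, and $|w-\tau|\le4|w_0-\tau|$. So (\ref{D}) shows that
\[
H=V(w_0)+Cm-h
\]
is nonnegative on this disk for a suitable $C$. On $[-\frac18,\frac18]$ we have $v=V$. By (\ref{Vlow}) and the integrability of the logarithm, the mean of $H$ over this segment is at most $CL$. Harnack's inequality gives $H(w_0)\le CL$. Since $h(w_0)\le v(w_0)$, we get $U(w_0)\le CL$.

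Next we spread this bound over the rectangle $\mathcal R=\{|x|\le4,\ |y|\le\frac12\}$. Let $0<y_1\le\frac12$. By (\ref{Vosc}), on the disk $|w-w_1|<y_1/2$ a harmonic function of the form $V(w_1)+Cm-v$ lies between $U+m$ and an absolute multiple of $U+m$. By Harnack's inequality $U+m$ varies by at most an absolute factor on $|w-w_1|\le y_1/4$. A point of $\mathcal R$ with $y>0$ is joined to $w_0$ by a chain of $O(1+\log(1/y))$ such disks. Hence for an absolute $A>0$,
\[
U(x+iy)\le CL|y|^{-A}\quad\text{on }\mathcal R .
\]

A standard argument for subharmonic functions, compare Domar \cite{Do57}, removes the singular factor. Let $\delta$ be the distance to the boundary of $\mathcal R$ and let $\delta^AU$ attain its maximum at $w_*$. We may assume that the maximum is positive. On the disk of radius $r=\delta(w_*)/2$ about $w_*$ we have $U\le2^AU(w_*)$. Let $\epsilon=2^{-A-2}$. The part of this disk where $|y|<\epsilon r$ has relative area at most $2\epsilon$, so the submean inequality gives
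\[
U(w_*)\le\tfrac12U(w_*)+CL(\epsilon r)^{-A}.
\]
Thus $\delta^AU\le CL$ on $\mathcal R$, and $U\le CL$ for $|x|\le3$, $|y|\le\frac14$. Now recall that $U=0$ on the real axis. In the upper half of this smaller rectangle $U$ is therefore at most $CL$ times the harmonic measure of the other three sides. This gives
\begin{equation}\label{Ulin}
U(x+iy)\le CL|y|\qquad\text{for }|x|\le2,\ |y|\le\tfrac14 .
\end{equation}

Finally we count the poles in $I$. After splitting $I$ into at most $24$ pieces we may assume that its length $\ell$ is at most $1/8$. Let $x_1$ be its center and let $w_1=x_1+i\ell$. Take a circle about $x_1$, of radius between $3\ell/2$ and $2\ell$, that passes through no frequency. The Green function of its disk with pole $w_1$ is at least $1/C$ on $I$. The harmonic measure $P$ at $w_1$ is at most $C$ times normalized arc length. Since $D$ has no zeros in the disk, the Poisson--Jensen formula together with (\ref{Vlow}) and (\ref{Ulin}) yields
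\[
\frac{N(I)}C\le v(w_1)-\int v\,dP\le V(w_1)-\int V\,dP+\int U\,dP\le Cm+CL\ell .
\]
This is the required inequality.
\end{proof}

\begin{corollary}\label{cor}
Let there be $m$ actuators.
\begin{enumerate}
\item[(a)] If {\rm(\ref{energy})} has a lowest frequency $\omega_1$ and at least $k>C_0m$ frequencies, then $\gamma<\omega_k-\omega_1$ for all energy weights.
\item[(b)] In either problem, if there are infinitely many frequencies and $N([-r,r])=o(r)$, then $\gamma$ is bounded by a number that depends only on $m$ and the frequencies.
\item[(c)] For the beam frequencies, the supremum of $\gamma$ over all choices of the vectors $b_n$ and all block weights lies between $cm^2$ and $Cm^2$, with absolute constants $c,C>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If (a) fails, take $\lambda=\omega_k-\omega_1$, $J=(\omega_1-\lambda,\omega_1)$ and $I=[\omega_1,\omega_k]$ to get $k\le C_0m$. For (b) fix $I$ with $N(I)>C_0m+1$ and let $J=(-\lambda/2,\lambda/2)$. The inequality of Theorem \ref{multi} fails for large $\lambda$.

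For (c) take the same $J$ and $I=[0,\epsilon^2\lambda]$, where $\epsilon=1/(2\pi C_0)$ and we assume $C_0\ge1$. Then $N(J)\le\sqrt\lambda$, so
\[
\frac{\epsilon\sqrt\lambda}\pi-1\le C_0m+C_0\epsilon^2\sqrt\lambda=C_0m+\frac{\epsilon\sqrt\lambda}{2\pi},
\]
and $\lambda\le Cm^2$.

The lower bound for $m=1$ is (\ref{lower}). For $m\ge2$ let $k=\lfloor m/2\rfloor$. Give each of the first $k$ modes its own actuator and a large displacement weight. Divide the remaining modes among $k$ other actuators according to the residue of $n$ modulo $k$. Then $\Phi$ is diagonal, and in each residue class the frequencies are at least $\pi^2k^2$ apart. So (\ref{lower}) gives weights with $\gamma\ge\pi^2k^2/4$.
\end{proof}

The case $m=1$ of (c) covers the whole family of Lagrangians proposed in \cite{Kr21b} for the undamped beam.

\section{The Higher Modes of the Beam}
We return to the boundary controlled beam with block weights and ask whether the damping can at least grow with the mode number, as predicted in \cite{Kr21b}. Define $d_n>0$ by
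\[
d_n^2=\frac{b_n^2}4\Big(\frac{Q^n_{1,1}}{\omega_n^2}+Q^n_{2,2}\Big).
\]
For energy weights this agrees with our earlier notation. Then $\Phi=1+\sum_{n\ge1}\phi_n$ where, for some $c_n\in[-1,1]$,
\[
\phi_n(w)=d_n^2\Big(\frac1{(w-\omega_n)^2}+\frac1{(w+\omega_n)^2}+\frac{2c_n}{w^2-\omega_n^2}\Big).
\]
If $d_n=o(n^2)$ then the equation $1+\phi_n=0$ of the $n^{th}$ two dimensional LQR gives the eigenvalue $i\omega_n-d_n(1+o(1))$. The next theorem says that the true damping is given by (\ref{string}) with the local gap $g=2\pi^2n$. For finite systems with small gain, agreement with the decoupled eigenvalues was proved in \cite{EY13}.

\begin{theorem}\label{high}
Suppose either that $d_n=o(n)$, or that $d_n=an^\sigma(1+O(1/n))$ with $a>0$ and $1\le\sigma<3/2$. Then, with finitely many exceptions, the closed loop eigenvalues of the beam form one conjugate pair $\mu_n,\bar\mu_n$ for each large $n$, and
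\[
\mu_n=in^2\pi^2-2\pi n\arcsinh\frac{d_n}{2\pi n}+o\big(\min(d_n,n)\big).
\]
\end{theorem}

\begin{proof}
The zeros of $\Phi$ are symmetric under $w\mapsto-\bar w$. In any fixed vertical strip $\Phi\to1$ as $\im w\to\infty$, so such a strip contains only finitely many zeros. It remains to examine, for large $n$, the half strips $|\re w-\omega_n|\le3g/5$, $\im w>0$, where $g=2\pi^2n$. Consecutive half strips overlap. Put
\[
\xi=\frac{\pi(w-\omega_n)}g,\qquad \beta=\frac{\pi d_n}g,\qquad T(w)=\frac{\beta^2}{\sin^2\xi}=\sum_{j\in\mathbb Z}\frac{d_n^2}{(w-\omega_n-jg)^2}.
\]
We claim that uniformly on the half strip, as $n\to\infty$,
\begin{equation}\label{local}
\Phi=1+T+o(1)(1+|T|).
\end{equation}

For $k\ne n$ we have $|w-\omega_k|\ge c|k^2-n^2|$ and $|w+\omega_k|\ge c(k^2+n^2)$, so $|\phi_k|\le Cd_k^2/(k^2-n^2)^2$. If $d_k=o(k)$ then
\[
\sum_{k\ne n}|\phi_k|\le C\sum_{k\ne n}\frac{(d_k/k)^2}{(k-n)^2}\to0,
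\]
and the terms of $T$ with $j\ne0$ sum to $O(\beta^2)=o(1)$.

In the power law case the terms $\phi_k$ with $|k-n|>n/2$ and the terms of $T$ with $|j|>n/2$ both sum to $O(n^{2\sigma-3})$. For $0<|j|\le n/2$ we have $d_{n+j}^2=d_n^2(1+O(|j|/n))$. The numbers $w-\omega_{n+j}$ and $w-\omega_n-jg$ differ by $\pi^2j^2$, and both have modulus at least $cn|j|$. Hence
\[
\phi_{n+j}(w)-\frac{d_n^2}{(w-\omega_n-jg)^2}=O\Big(\frac{d_n^2}{n^3|j|}\Big).
\]
These errors sum to $O(n^{2\sigma-3}\log n)=o(1)$.

In both cases it remains to compare $\phi_n$ with the term $j=0$ of $T$. Their difference is
\[
O\Big(\frac{d_n^2}{n^4}+\frac{d_n^2}{n^2|w-\omega_n|}\Big).
\]
This is $O(d_n^2/n^3)=o(1)$ if $|\xi|\ge1$, and it is $o(1)+O(|T|/n)$ if $|\xi|\le1$. This proves (\ref{local}).

So at any zero in the half strip $T=-1+o(1)$. There is no zero with $\pi/2\le|\re\xi|\le3\pi/5$, because there $|\re\sin\xi|\ge|\im\sin\xi|$ and so $\re T\ge0$. The variable $\eta=\beta^{-1}\sin\xi$ maps the rest of the half strip conformally onto the upper half plane. On $|\eta-i|\le\frac12$ we have $\Phi=1+\eta^{-2}+o(1)$. By Rouch\'e's theorem there is exactly one zero, and it is at $\eta=i+o(1)$. Near $\eta=i$,
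\[
\Big|\frac{d\xi}{d\eta}\Big|=\frac\beta{|1-\beta^2\eta^2|^{1/2}}\le C\min(\beta,1).
\]
So the zero is at $\xi=i\arcsinh\beta+o(\min(\beta,1))$. Since $\mu=i(\omega_n+2\pi n\xi)$, the theorem follows.
\end{proof}

For the weights $Q^n=n^{-r}I$ with $r>0$, the number $d_n$ is of order $n^{1-r/2}$. So the two dimensional problems are asymptotically right, and for $0<r<2$ the damping does grow without bound. For the total energy $d_n$ is proportional to $n$, and they overestimate the damping by a constant factor. For $1<\sigma<3/2$ they predict damping of order $n^\sigma$, while the true damping is asymptotic to $2\pi(\sigma-1)\,n\log n$.

\section{Conclusion}
With one actuator and energy weights, any three unevenly spaced consecutive frequencies limit the decay rate of an LQR by the sharp inequality (\ref{limit}). Among systems with at least two frequencies, only the doubly infinite arithmetic progressions can be damped arbitrarily fast in this way. For the beam, neither block weights nor any fixed number of actuators removes the limit, although the damping of the high modes can grow without bound. An LQR that is to stabilize the beam faster must use a Lagrangian outside these modal classes. We have not determined the exact best margin of the beam, and we have not computed the constant in Theorem \ref{multi}.

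\end{document}
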